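# The Worst-Case Cost of Avoiding Exhaustive Backups in Decentralized Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-agent dynamic programming can discard useless policies without generating them. The policy iteration algorithm of Bernstein, Amato, Hansen and Zilberstein for decentralized POMDPs instead generates every one-step policy before it prunes, and its authors asked whether this can be avoided. We show that in the worst case it cannot. Consider two-agent problems with 73 states, $n$ observations per agent, polynomially many actions and four-node controllers, so that an exhaustive backup creates $4^n$ nodes per action. Take any deterministic multitape Turing machine that explicitly lists a value-preserving transformation of the backed-up controller. For infinitely many $n$, it needs more than $4^n/n^2$ steps on an instance where ordinary pruning leaves only four nodes per agent. The bound uses no complexity-theoretic assumption, and the exhaustive backup matches it up to a factor polynomial in $n$. We also address the same authors' question about error bounds. For controllers without a correlation device, we define a Bellman residual that gives the usual bound on the distance to optimality. Deciding whether this residual is zero or $\Omega(1/n)$ is NEXP-complete.

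## 1. Introduction

A partially observable Markov decision process (POMDP) describes an agent that acts on incomplete information. Exact algorithms for POMDPs repeatedly perform a *dynamic programming update*, which extends a set of policies by one step. There are exponentially many extensions, but often few are useful. Algorithms such as Witness (Kaelbling, Littman, & Cassandra, 1998) and incremental pruning (Cassandra, Littman, & Zhang, 1997) find the useful ones without listing the rest.

Bernstein, Amato, Hansen and Zilberstein (2009) extended policy iteration to the decentralized POMDP (DEC-POMDP), in which several agents with private observations share a reward. Their algorithm performs an *exhaustive backup*, which adds every extension to each agent's controller, and then applies *value-preserving transformations* such as pruning. In their Section 4.4 they left two issues open: whether there is a Bellman residual that bounds the error, and whether nodes can be ruled out before they are generated. In their Section 5.1 they also asked for a way of pruning several agents simultaneously.

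There has been progress in practice. Incremental policy generation uses reachability information to skip part of the backup (Amato, Dibangoye, & Zilberstein, 2009). Known hardness results, however, do not determine how far such methods can go. The barrier for single-agent updates due to Littman, Cassandra and Kaelbling (1995) is conditional and needs a growing number of states. The NEXP-completeness of finite-horizon DEC-POMDPs (Bernstein, Givan, Immerman, & Zilberstein, 2002) needs a growing horizon. Finding the best joint extension for one belief is NP-hard, but its decision version lies in NP (Tsitsiklis & Athans, 1985; Kumar & Zilberstein, 2010). The complexity of iterated dominance has also been studied (Gilboa, Kalai, & Zemel, 1993; Pauly, 2016), and Conitzer and Sandholm (2005) showed that it can take exponentially many rounds in Bayesian games. Results of that kind concern a particular elimination rule, whereas policy iteration is free to use any transformation that preserves value.

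In this paper, we give a lower bound that covers all such transformations. We construct two-agent instances of two kinds. In the first kind, ordinary pruning undoes the whole backup. In the second, no value-preserving transformation shrinks the first agent's backed-up controller by more than a factor polynomial in the input size. This holds even if the transformation changes both agents at once, introduces stochastic nodes, or adds a correlation device. We then prove that a deterministic multitape Turing machine needs nearly as long to tell the two kinds apart as to write out the backup. An algorithm that lists its output and is correct on the second kind must therefore be slow on the first, where the output could have had constant size.

We also show that a Bellman residual exists for controllers without a correlation device. The same construction shows that testing it is NEXP-complete.

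Section 2 gives the definitions, and Section 3 presents the residual. Section 4 shows how one backup can encode an exponentially large Boolean formula. Section 5 derives the lower bounds and discusses their scope, and Section 6 concludes.

## 2. Formal Model of Policy Iteration

This section recalls the framework of Bernstein et al. (2009) for two agents.

### 2.1 Decentralized POMDPs and Controllers

A DEC-POMDP has a finite state set $S$, and for each agent $i$ a finite action set $A_i$ and observation set $\Omega_i$. A joint action $\vec a$ in state $s$ yields a reward $R(s,\vec a)$, a next state $s'$ drawn from $T(s,\vec a)$, and a joint observation drawn from $O(\vec a,s')$. Each agent sees only its own observation. Rewards are discounted by a fixed rational $\beta$ with $0<\beta<1$. Inputs to algorithms are explicit tables of rational numbers.

A *local controller* has a finite set of nodes. Each node specifies a distribution over actions and, for each action and observation, a distribution over next nodes. An *independent* joint controller consists of one local controller per agent. A *correlated* joint controller also has a *correlation device*. This is a finite Markov chain that runs independently of the process, and on whose current node the local distributions may depend. An independent controller is the case of a one-node device.

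We write $V(s,q_1,q_2)$ for the expected discounted reward from a state and a pair of nodes, adding the device node as an argument when there is one. For a state distribution $b$, we write $V_C(b)$ for the value of the best starting nodes of $C$, and $V^*(b)$ for the optimal value.

### 2.2 Backups and Transformations

Let $C$ be an independent controller with node sets $Q_1,Q_2$. Its *exhaustive backup* $\hat C$ keeps the old nodes. It gives agent $i$ a new node $(a,\tau)$ for every $a\in A_i$ and every $\tau:\Omega_i\to Q_i$. This node takes action $a$ and moves to $\tau(o)$ on observation $o$.

Let $D$ have local node sets $R_1,R_2$ and device nodes $R_c$. We write $C\le_\epsilon D$ if there are mappings $f_i$ from $Q_i$ to distributions over $R_i$, and a distribution $f_c$ over $R_c$, such that

$$V(s,q_1,q_2)\le \epsilon+\sum_{r_1,r_2,r_c} f_1(r_1|q_1)\,f_2(r_2|q_2)\,f_c(r_c)\,V(s,r_1,r_2,r_c) \tag{1}$$

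for all $s,q_1,q_2$. When $\epsilon=0$ we write $C\le D$, and $D$ is a *value-preserving transformation* of $C$. An iteration of policy iteration replaces $C$ by some $D$ with $\hat C\le D$.

A *controller reduction* is the basic pruning step. It applies to a node $q$ if some distribution over the same agent's other nodes has at least the value of $q$, for every state and every node of the other agent. It deletes $q$ and redirects the incoming transitions to that distribution. Controller reductions are value-preserving (Bernstein et al., 2009, Theorem 3).

### 2.3 The Single Agent Case

With one agent and a fixed number of states, an update takes polynomial time. This follows from the region analysis of Smallwood and Sondik (1973). Fix an action. For each observation, the choice between two successor nodes is determined by the sign of a linear function of the belief. The resulting $O(|\Omega||Q|^2)$ hyperplanes divide the belief simplex into polynomially many cells, and one new node per cell suffices. The Bellman residual can then be found by linear programming. The lower bounds below, which use a fixed number of states, are thus caused by the second agent.

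## 3. A Bellman Residual for Decentralized Control

All controllers in this section are independent. We define the *residual* and the *gap* of $C$ by

$$\rho(C)=\min\{\epsilon\ge0:\hat C\le_\epsilon C\},\qquad G(C)=\inf\{\epsilon\ge 0: E\le_\epsilon C\text{ for every controller }E\}.$$

The minimum exists because the mappings in (1) range over a compact set. With one agent, the minimax theorem gives $\rho(C)=\max_b\,(V_{\hat C}(b)-V_C(b))$, which is the classical residual.

By composing mappings, we see that $C\le_\epsilon D$ and $D\le_{\epsilon'}E$ imply $C\le_{\epsilon+\epsilon'}E$. The next lemma uses the construction from Lemma 1 of Bernstein et al. (2009) and keeps track of the slack.

**Lemma 1** *If $C\le_\epsilon D$, then $\hat C\le_{\beta\epsilon}\hat D$.*

**Proof:** Let $f_1,f_2$ witness the hypothesis. Every node $q$ of $\hat C$, old or new, has its successors in $C$. Map $q$ to a random new node $(a,\tau)$ of $\hat D$ as follows. Draw $a$ as $q$ does. Then, independently for each $o$, draw a successor $q'$ as $q$ does after $a$ and $o$, and draw $\tau(o)$ from $f_i(q')$.

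The first step of the process is unchanged. After it, the successors $q_1',q_2'$ are replaced by independent draws from $f_1(q_1')$ and $f_2(q_2')$. This loses at most $\epsilon$ in each next state, and the loss is discounted once. □

**Theorem 1** *For every independent controller $C$ and state distribution $b$,*

$$V^*(b)-V_C(b)\le G(C)\qquad\text{and}\qquad \rho(C)\le G(C)\le\frac{\rho(C)}{1-\beta}.$$

*If $D$ is independent and $\hat C\le D$, then $G(D)\le\beta G(C)$.*

**Proof:** If $E\le_\epsilon C$, then averaging (1) over $b$ gives $V_E(b)\le V_C(b)+\epsilon$. Truncating policies shows that $V^*(b)=\sup_E V_E(b)$, which proves the first inequality. Taking $E=\hat C$ gives $\rho(C)\le G(C)$.

The gap is finite because values are bounded. For any $\epsilon>G(C)$ and any $E$, Lemma 1 gives $E\le\hat E\le_{\beta\epsilon}\hat C$. Combining this with $\hat C\le_{\rho(C)}C$ yields $G(C)\le\beta G(C)+\rho(C)$. Combining it with $\hat C\le D$ yields $G(D)\le \beta G(C)$. □

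The residual therefore certifies near-optimality from one backup. It also tends to zero geometrically along every run of policy iteration with independent controllers.

## 4. Encoding a Formula in One Backup

We now arrange for the new nodes of agent 1 to represent the variables of a formula, and those of agent 2 to represent its clauses. This division of roles comes from the clause–variable game for two provers (Fortnow, Rompel, & Sipser, 1994). Here the mappings $f_1$ and $f_2$ play the part of the provers.

### 4.1 Regular Formulas

Let $B=\{0,1\}^2$. A *literal* is a pair $(v,\sigma)$ of a variable and a *sign* $\sigma\in\{0,1\}$. It is satisfied when $v$ has value $\sigma$. Every clause is a disjunction of four literals, not necessarily distinct, held in *slots* indexed by $B$.

A *pattern* of width $m$ is a string $\pi\in\{0,1,y_1,\dots,y_m\}^m$. Substituting $y\in\{0,1\}^m$ gives a bit string $\pi(y)$. A *regular formula* of width $m$ is described by two lists.

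- The first is a list of *types*. The variables are the pairs $(p,x)$ of a type $p$ and an *address* $x\in\{0,1\}^m$.
- The second is a list of *schemas*. A schema $\kappa$ gives each slot $j$ a sign $\sigma_j$, a type $p_j$ and a pattern $\pi_j$. The clauses are the pairs $(\kappa,y)$ with $y\in\{0,1\}^m$. Slot $j$ of this clause holds the variable $(p_j,\pi_j(y))$ with sign $\sigma_j$.

We call a formula *peelable* if every nonempty set of its clauses contains a variable that occurs in that set with only one sign. These are the formulas solved by the pure literal rule. We call a formula of width $m$ *barely unsatisfiable* if it is unsatisfiable but, for each set $H$ of fewer than $2^m$ variables, the clauses whose variables all lie in $H$ can be satisfied together.

We need the following lemma, which is proved in Appendix A.

**Lemma 2** *Fix a deterministic multitape Turing machine, which may have a witness tape initially holding $2^m$ arbitrary bits. Let $w$ be an input and let $m\ge\max(|w|,2)$ be such that the machine always halts on $w$ within $2^m$ steps. In time polynomial in $m$, one can construct the description of a regular formula $\Phi$ of width $m$ with these properties.*

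*(a) If the machine accepts $w$ for some witness, then $\Phi$ is satisfiable.*

*(b) If the machine has no witness tape and accepts $w$, then $\Phi$ is also peelable.*

*(c) If the machine accepts $w$ for no witness, then $\Phi$ is barely unsatisfiable.*

The lemma combines familiar techniques. These are recursive simulation by circuits (Pippenger & Fischer, 1979), succinct encodings with locally computed addresses (Papadimitriou & Yannakakis, 1986; Jahanjou, Miles, & Viola, 2015), and the P-completeness of pure literal elimination (Johannsen, 2005).

### 4.2 The DEC-POMDP

Let $\Phi$ be a regular formula of width $m=2n$, and put $\delta=\beta/m$. We define a DEC-POMDP and a controller $C$.

Both agents have the four *basic* actions in $B$. Agent 1 has one more action for each type, and agent 2 has one more for each schema. A basic action $k=(k_1,k_2)$ of agent 1 will stand for the truth value $k_1$. A basic action $l$ of agent 2 will stand for slot $l$. Each agent's observations are $1,\dots,n$.

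In $C$, each agent has one node for each basic action, and that node repeats its action forever. A rule $\tau:\Omega_i\to B$ is then a string of $m$ bits, read in consecutive pairs. The new nodes $(p,x)$ of agent 1 are exactly the variables of $\Phi$. The new nodes $(\kappa,y)$ of agent 2 are exactly its clauses. All other nodes of $\hat C$ take a basic action, and we call them *basic nodes*.

There are 73 states, of three kinds.

- One *terminal state* is absorbing and has reward 0.
- There are eight *start states* $s_{j\sigma}$, with $j\in B$ and $\sigma\in\{0,1\}$.
- There are 64 *test states* $t_{j\sigma e\phi}$. Here $e\in\{1,2\}$, and $\phi:B\to\{0,1\}$ is one of the two constant functions or one of the two coordinate functions.

In a test state, the reward is 0 if the agents take basic actions $k,l$ with $k_e=\phi(l)$, and it is $-1$ otherwise. The next state is terminal.

In start state $s_{j\sigma}$, a joint action $(p,\kappa)$ *matches* if slot $j$ of $\kappa$ has type $p$ and sign $\sigma$. Every joint action that does not match leads to the terminal state with reward $-\delta c_{j\sigma}$, where $c_{j\sigma}$ is given in Table 1. These entries depend only on the actions.

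| Agent 1 \ Agent 2 | Basic node with action $l$ | Clause $(\kappa,y)$ |
|---|---|---|
| Basic node with action $k$ | $[l=j]\cdot[k_1\ne\sigma]$ | $[k_1\ne\sigma]$ |
| Variable $(p,x)$ | $[l=j]$ | $\mathrm{dist}(x,\pi_j(y))$ if $(p,\kappa)$ matches, and 1 otherwise |

Table 1: The cost $c_{j\sigma}$ of a pair of nodes. Brackets denote indicators, dist is Hamming distance, and $\pi_j$ is the pattern in slot $j$ of $\kappa$.

A matching joint action has reward 0 and causes one address bit to be tested. A position $h\in\{1,\dots,m\}$ is drawn uniformly.

- Agent 1 observes $\lceil h/2\rceil$, and $e$ is the place of $h$ within that pair.
- If symbol $h$ of $\pi_j$ is $y_g$, then agent 2 observes $\lceil g/2\rceil$, and $\phi$ selects the place of $g$ within that pair.
- If symbol $h$ of $\pi_j$ is a constant, then agent 2 observes 1, and $\phi$ is that constant.

The next state is $t_{j\sigma e\phi}$. This state records $j$ and $\sigma$, so the conditional distribution of the observations is determined by the joint action and the next state, as the model requires. All observations not specified above equal 1.

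For nodes $(p,x)$ and $(\kappa,y)$, the test fails exactly when $x$ and $\pi_j(y)$ differ at position $h$. Hence, for all pairs of nodes of $\hat C$,

$$V(s_{j\sigma},q_1,q_2)=-\delta\,c_{j\sigma}(q_1,q_2). \tag{2}$$

Costs are nonnegative integers. For a variable $v$ and a clause $K$,

$$c_{j\sigma}(v,K)=0\iff\text{slot $j$ of $K$ holds }(v,\sigma). \tag{3}$$

The construction takes time polynomial in the description of $\Phi$.

### 4.3 When the Backup Is Unnecessary

A satisfying assignment allows all new nodes to be removed simultaneously. The pure literal rule allows them to be removed one at a time.

**Lemma 3** *If $\Phi$ is satisfiable, then $\hat C\le C$.*

**Proof:** Let $\alpha$ satisfy $\Phi$. Map each basic node to the old node with the same action. Map a variable $v$ to the old node $(\alpha(v),0)$. Map a clause to an old node $l$ such that $\alpha$ satisfies its slot $l$.

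In a test state, a pair of basic nodes keeps its value, and any other pair already has the lowest possible value. In a start state, the upper left entry of Table 1 is at most the two adjacent entries, and it is at most 1. So only a pair $(v,K)$ of cost zero could lose value. By (3), slot $j$ of $K$ then holds $(v,\sigma)$. If $K$ is mapped to $j$, then $\alpha(v)=\sigma$. The image of the pair therefore has cost zero as well. □

**Lemma 4** *If $\Phi$ is peelable, then every maximal sequence of controller reductions applied to $\hat C$ leaves four nodes per agent, with the same values as the nodes of $C$.*

**Proof:** We first show that the following holds throughout the sequence. Each agent has a node for every basic action, and each transition leads only to nodes with the same basic action as its original target. Since all reward is collected within two steps, this implies that the values of the remaining nodes never change.

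Removing a variable or a clause preserves this property, because these nodes have no incoming transitions. Suppose a basic node of agent 1 with action $k$ is removed. Against a basic node, it has value 0 in the test states with $\phi\equiv k_e$, for $e=1,2$. No value is positive, so every node in the replacing distribution must also have value 0 there. Each of them must therefore take action $k$. For a basic node of agent 2 with action $l$, the same argument applies against a node of agent 1 with action $l$, using the test states in which $\phi$ is coordinate $e$. This proves the property.

Three kinds of reduction are then always available.

1. A basic node can be replaced by another with the same action.
2. A variable $v$ can be replaced by a node with action $(\sigma_0,0)$ if all its occurrences in the remaining clauses have sign $\sigma_0$. Against a basic node, this is immediate from Table 1. Against a clause, the replacement has cost 1 when $\sigma\ne\sigma_0$ and cost 0 otherwise. In the former case $v$ has cost at least 1 by (3).
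3. A clause $K$ can be replaced by a node with action $l$ if the variable in its slot $l$ has been removed. Against a basic node, this is again immediate. Against a remaining variable, the replacement has cost 1 when $j=l$ and cost 0 otherwise. In the former case $K$ has cost at least 1 by (3).

The test states do not obstruct the last two reductions, since variables and clauses have value $-1$ there.

Suppose that a nonempty set of clauses remains at the end. Some variable occurs in that set with only one sign. If its node is present, the second reduction applies, and otherwise the third does. Both contradict maximality, so no clause remains. The second reduction then excludes all variables, and the first excludes duplicate basic nodes. □

### 4.4 When the Backup Is Necessary

The next lemma makes no assumption about how $D$ was obtained.

**Lemma 5** *Let $\Phi$ be barely unsatisfiable. Let $D$ be a correlated joint controller with $d$ device nodes, and suppose $\hat C\le_\epsilon D$ for some $\epsilon\le\beta/(64nd^2)$. Then agent 1 has at least $4^{n-2}$ nodes in $D$.*

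**Proof:** Take mappings that satisfy (1). When the device is started from $f_c$, some sequence of two device nodes has probability at least $1/d^2$ of occurring in the first two steps. We condition on this sequence.

Each local node of $D$ now defines a random *plan*, as follows. Draw its first action. Then, for each observation, draw the second action that it would take. Replace every second action that is not basic by $(0,0)$, which cannot lower any reward. A plan is thus a new node of $\hat C$. The two agents' plans are independent.

For a variable $v$, let $X_v$ be the plan of a node drawn from $f_1(v)$. Define $Y_K$ from $f_2(K)$ in the same way. Suppose slot $j$ of $K$ holds $(v,\sigma)$, so that $V(s_{j\sigma},v,K)=0$. The other device sequences contribute no positive reward. So (1) and (2) give

$$0\le\epsilon-\frac{\delta}{d^2}\,\mathbb E\,[c_{j\sigma}(X_v,Y_K)].$$

Since $\delta=\beta/(2n)$ and costs are nonnegative integers,

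$$\Pr[c_{j\sigma}(X_v,Y_K)\ne0]\le 1/32. \tag{4}$$

Call a variable *heavy* if it is the plan of some node in $R_1$ with probability at least $1/16$, and *light* otherwise. Assume that $|R_1|<4^{n-2}$. There are then at most $16|R_1|<2^m$ heavy variables. Some assignment $\alpha$ to all variables therefore satisfies every clause whose variables are all heavy.

We decode each plan $X$ of agent 1 to a truth value $g_1(X)$, and each plan $Y$ of agent 2 to a slot $g_2(Y)$.

- If $X$ is basic with action $k$, let $g_1(X)=k_1$. If $X$ is a variable, let $g_1(X)=\alpha(X)$.
- If $Y$ is basic with action $l$, let $g_2(Y)=l$. If $Y$ is a clause, let $g_2(Y)$ be a slot holding a light variable when there is one, and otherwise a slot satisfied by $\alpha$.

Suppose that $g_1(X)\ne\sigma$ and $g_2(Y)=j$. If either plan is basic, Table 1 gives $c_{j\sigma}(X,Y)=1$. If neither is basic and the cost is zero, then slot $j$ of $Y$ holds $(X,\sigma)$. This literal is not satisfied by $\alpha$, so the slot was chosen because $X$ is light. Thus either the cost is nonzero, or $Y$ is a clause and $X$ is a light variable occupying its slot $j$.

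Given $Y_K$, the latter event requires $X_v$ to equal one particular light variable. This has probability less than $1/16$, because $X_v$ is a mixture of plans of nodes in $R_1$. By (4) and independence,

$$\Pr[g_1(X_v)\ne\sigma]\cdot\Pr[g_2(Y_K)=j]\le\frac1{32}+\frac1{16}<\frac18 \tag{5}$$

whenever slot $j$ of $K$ holds $(v,\sigma)$.

Now assign to every variable $v$ a most likely value of $g_1(X_v)$. Each clause $K$ has a slot $j$ with $\Pr[g_2(Y_K)=j]\ge1/4$. For the literal $(v,\sigma)$ in that slot, (5) gives $\Pr[g_1(X_v)\ne\sigma]<1/2$, so $v$ is assigned $\sigma$. This assignment satisfies $\Phi$, which is a contradiction. □

## 5. Lower Bounds for Policy Iteration

An *$n$-instance* is a two-agent DEC-POMDP with 73 states, $n$ observations per agent and rewards in $[-1,0]$, together with a deterministic independent controller $C$ having four nodes per agent. We assume $n\ge5$.

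A controller $D$ with $d$ device nodes is an *acceptable update* if $\hat C\le_\epsilon D$ for $\epsilon=\beta/(64nd^2)$. Every value-preserving transformation of $\hat C$ is acceptable, whatever the size of its device.

We call an instance *redundant* if it satisfies the conclusion of Lemma 4. We call it *incompressible* if agent 1 has at least $4^{n-2}$ nodes in every acceptable update.

### 5.1 Exhaustive Backups

We first show that these two extremes are hard to distinguish.

**Theorem 2** *It is EXP-hard to distinguish redundant instances from incompressible ones.*

**Proof:** Take a machine that decides a language in EXP. For an input $w$, choose $n\ge\max(|w|,5)$, polynomial in $|w|$, so that the machine halts within $4^n$ steps. Apply Lemma 2 with $m=2n$ and no witness tape, followed by the construction of Section 4.2. If $w$ is accepted, the instance is redundant by Lemma 4. Otherwise it is incompressible by Lemma 5. □

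This reduction fits $4^n$ steps of computation into a backup with $4^n$ nodes per action. We can now prove the main theorem.

**Theorem 3** *There is a constant $\gamma$ with the following property. Let $\mathcal A$ be a deterministic multitape Turing machine that outputs an acceptable update for every instance, writing at least one symbol per node. Then for infinitely many $n$ there is a redundant $n$-instance, of size at most $n^\gamma$, on which $\mathcal A$ takes more than $4^n/n^2$ steps.*

**Proof:** We use the deterministic time hierarchy theorem (Hartmanis & Stearns, 1965; Hennie & Stearns, 1966). It states that if $T_2$ is time-constructible and $T_1\log T_1=o(T_2)$, then some language is decidable on a multitape machine in time $O(T_2)$ but not in time $O(T_1)$. Thus there are a language $L$ and a constant $n_0\ge5$ such that $L$ is decidable within $4^{\ell+n_0}$ steps on inputs of length $\ell$, but not in time $O(4^\ell/\ell^2)$.

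Apply the reduction of Theorem 2 to $L$ with $n=\ell+n_0$. The resulting instances have size at most $n^\gamma$, for a constant $\gamma$ that does not depend on $\mathcal A$.

Suppose the conclusion fails for $\mathcal A$. Given $w$, construct its instance and run $\mathcal A$ for $\lfloor4^n/n^2\rfloor$ steps. If $w\in L$, the instance is redundant, so $\mathcal A$ halts within this limit for all but finitely many such $w$. If $w\notin L$, then $\mathcal A$ must write at least $4^{n-2}>4^n/n^2$ symbols, so it does not halt within the limit.

A binary counter on a separate tape enforces the limit with constant amortized overhead. After handling the finitely many exceptions by a table, we have decided $L$ in time $O(4^\ell/\ell^2)$. This is a contradiction. □

On instances of polynomial size, writing out $\hat C$ takes $4^n n^{O(1)}$ steps and gives an acceptable update. The bound is therefore tight up to a factor polynomial in $n$. In particular, no update algorithm runs in time polynomial in the size of the input and of the pruned controller. For models that Turing machines simulate with polynomial overhead, such as random access machines with logarithmic cost, the theorem gives a bound of $2^{\Omega(n)}$.

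### 5.2 The Residual and Simultaneous Pruning

Allowing a witness tape gives the complexity of the residual.

**Theorem 4** *Given an $n$-instance, it is NEXP-complete to distinguish $\rho(C)=0$ from $\rho(C)>\beta/(64n)$. The problem remains NEXP-hard if the instances of the second kind are promised to be incompressible.*

**Proof:** Every language in NEXP has a deterministic verifier that uses $4^n$ witness bits and at most $4^n$ steps, for a suitable $n\ge\max(|w|,5)$ polynomial in $|w|$. Apply Lemma 2 with $m=2n$, followed by the construction of Section 4.2. If some witness is accepted, Lemma 3 gives $\rho(C)=0$. Otherwise the instance is incompressible by Lemma 5. Then $C$, which has only four nodes per agent, is not an acceptable update, so $\rho(C)>\beta/(64n)$.

For membership, guess the mappings in (1) with polynomially many bits per probability, and check every inequality with slack $\beta/(64n)$. This takes exponential time. If $\rho(C)=0$, rounding exact mappings gives a guess that passes, because values are bounded by $1/(1-\beta)$ in absolute value. If $\rho(C)>\beta/(64n)$, no guess passes. □

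This also limits simultaneous pruning. Given the DEC-POMDP and $C$, it is NEXP-hard to tell whether the backup has a value-preserving transformation with four nodes per agent, or whether every such transformation needs at least $4^{n-2}$ nodes.

### 5.3 Scope of the Results

The lower bounds concern value preservation in the sense of (1), on which the convergence proof of Bernstein et al. (2009) rests. They do not say that our DEC-POMDPs are hard to solve from a given state distribution. In fact $C$ is optimal from every such distribution. Some pair of new nodes is optimal, and that pair involves at most one clause. The mapping of Lemma 3, for an assignment satisfying that clause, replaces the pair by old nodes without loss. In particular, the residual can be positive even when $V_C=V^*$.

The discarded nodes matter when the agents arrive with private information, as they may after earlier steps. Suppose a clause and a slot $j$ are drawn uniformly, and the slot holds $(v,\sigma)$. Agent 1 is told $v$, agent 2 is told the clause, and the process starts in $s_{j\sigma}$. With $\hat C$ the agents lose nothing. The proof of Lemma 5 uses only these situations. So when $\Phi$ is barely unsatisfiable, every controller with fewer than $4^{n-2}$ nodes for agent 1 has a strictly positive expected loss, however the agents use their information to choose starting nodes.

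## 6. Conclusion

We have addressed both open issues raised in Section 4.4 of Bernstein et al. (2009). Independent controllers have a Bellman residual with the usual error bound, but testing it is NEXP-complete. For deterministic multitape machines with explicit output, the cost of an exhaustive backup cannot be avoided in the worst case, even when pruning would leave four nodes per agent. Both hardness results use a fixed number of states, where the single-agent problems take polynomial time. Two questions remain.

**Coarser Approximation** Lemma 5 tolerates a loss of order $1/(nd^2)$. We do not know what an update costs when a fixed constant loss is allowed.

**Structured Problems** Our construction uses polynomially many actions, and observations that are correlated and depend on the joint action. It would be useful to know whether a fixed number of actions, or independent observations, permits updates whose cost follows the size of the pruned controller.

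## Appendix A. Proof of Lemma 2

We build a circuit for the computation, show that its wiring is described by patterns, and convert it to clauses.

**The Circuit** Assume that the machine idles after halting. Number the cells so that all heads start at cell $2^m$, where the input and the witness begin. A *$k$-block* is an interval of cells $[i2^k,(i+1)2^k)$. The *offset* of a cell in its $k$-block is written with $k$ bits, most significant first. A *control word* gives the machine state and the head positions, using $O(m)$ bits.

For each $0\le k\le m$ and each $u\in\{0,1\}^{m-k}$, the circuit has a *module* $u$ of level $k$. Its input gates hold a control word and, for each tape, the contents of the $k$-block under the head and of the two adjacent $k$-blocks. Its output gates hold the control word and the contents of the same blocks $2^k$ steps later. No head can leave its three blocks in that time.

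All modules of level 0 are copies of one circuit of size polynomial in $m$. A module $u$ of level $k+1$ calls module $u0$ and then module $u1$. On each tape, its three blocks consist of six $k$-blocks. The head is in the third or fourth of these before the first call, and in one of the second through fifth before the second call. Each call therefore needs three of the six, and the control words determine which three.

A *control circuit* of size polynomial in $m$ passes the control words along and computes the bits that select these blocks. For each $z\in\{0,1\}^k$, a *routing circuit* of constant size uses the selection bits to pass the symbols at offset $z$ to each call and to write the results back. These circuits depend on the level, but not on $u$ or $z$.

The inputs of the single module of level $m$ are constants, apart from the witness bits. A final gate reads its output control word and indicates acceptance.

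**The Addresses** The type of a gate records its level and its role, so there are polynomially many types. Addresses are as follows, padded on the right with zeros.

- In module $u$, the control gates have address $u$. At level 0, all gates have this address.
- The routing gates for offset $z$ have address $uz$.
- The input and output gates for offset $z'$ of the module's own blocks have address $uz'$.

Every wire within a module $u$ of level $k+1$, or between it and its two calls, thus joins addresses among

$$u,\quad u0,\quad u1,\quad uz,\quad u0z,\quad u1z.$$

These are patterns if we put $u=y_1\cdots y_{m-k-1}$ and $z=y_{m-k+1}\cdots y_m$. The gate definitions therefore fall into polynomially many *families*, each obtained by substituting all $y$ into fixed patterns.

The same holds for the inputs at level $m$. The bits of the initial control word and of the cells holding $w$ are listed individually. The other offsets of the block holding $w$ split into at most $m$ sets, each consisting of all strings with a given prefix. Every other block needs a constant number of families.

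Next, replace every gate by two gates, one for its value and one for its negation. By De Morgan's laws, we may then assume that each gate is a binary AND, a binary OR, a copy, a constant, or a member of a pair $g,\bar g$ representing a witness bit.

Finally, add a *chain* of copy gates $g_0,\dots,g_{2^m-1}$ of a new type, addressed by their indices. The gate $g_0$ copies the acceptance gate, and $g_{x+1}$ copies $g_x$. This takes $m+1$ families, because consecutive addresses have the forms $u01^i$ and $u10^i$. We call the last chain gate the *root*.

**The Clauses** The formula $\Phi$ contains the following clauses, padded to four literals by repetition.

- For $g=h\wedge h'$, it contains $\neg g\vee h$ and $\neg g\vee h'$.
- For $g=h\vee h'$, it contains $\neg g\vee h\vee h'$.
- For a copy $g=h$, it contains $\neg g\vee h$.
- For a false constant $g$, it contains $\neg g$. A true constant has no clause.
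- For a witness pair, it contains $\neg g\vee\neg\bar g$.
- It contains a unit clause asserting the root.

Each family gives at most two schemas, so $\Phi$ is regular and can be described in polynomial time. Variables that name no gate occur in no clause. Repeated clauses do not affect the arguments below.

**Proof of (a):** The values of the gates on an accepted witness satisfy every clause.

**Proof of (b):** Without a witness tape, every gate has a definite value, and the root is true. Fix a topological order of the gates, and let $\Psi$ be a nonempty set of clauses.

Suppose some true gate occurs in $\Psi$, and let $g$ be the earliest one. Any clause containing $\neg g$ also contains a true input of $g$, which would be earlier. So $g$ occurs only positively in $\Psi$.

Otherwise, all gates in $\Psi$ are false, and no clause asserting the root is in $\Psi$. In every other clause, a positive occurrence of a gate is accompanied by a later gate. So the latest gate in $\Psi$ occurs only negatively.

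**Proof of (c):** Suppose an assignment satisfies $\Phi$. It makes at most one member of each witness pair true, so there is a witness under which all of those members are true. By induction along the circuit, every gate assigned true evaluates to true on this witness. This includes the root, so the machine accepts. Hence $\Phi$ is unsatisfiable when no witness is accepted.

Now let $H$ contain fewer than $2^m$ variables. It omits some chain gate $g_x$. Assign true to the chain gates after $g_x$, and false to all other variables. Every clause other than the assertion of the root has a negative literal. So the only clause that fails is $\neg g_{x+1}\vee g_x$, or the assertion of the root if $g_x$ is the root. In either case the failing clause contains $g_x$. All clauses whose variables lie in $H$ are therefore satisfied. □
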